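\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\errh}{\widehat{\operatorname{err}}}
\newcommand{\re}{\operatorname{Re}}

\title{Non-asymptotic Learning of Classifiers\\from a Single Trajectory of an LTI System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
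\maketitle

\begin{abstract}
We study classification when the examples are consecutive states of a stable linear time-invariant (LTI) system driven by Gaussian noise. Existing guarantees multiply the state dimension by the mixing time. We replace this product by $\kappa=\max_{|z|=1}\sum_i(1-|\lambda_i|^2)/|z-\lambda_i|^2$, where the $\lambda_i$ are the eigenvalues of the system. For a sliding window of white inputs, $\kappa$ equals the dimension, so overlapping windows are nearly as informative as independent ones. Empirical risk minimization learns halfspaces from $\tilde O(\kappa/\eps)$ samples in the realizable case, from $\tilde O(\kappa/\eps^2)$ samples under multi-index labels, and from $\tilde O(\kappa/\eps^4)$ samples in the fully agnostic case. Up to logarithms, the first bound is minimax optimal, and $\sqrt{\kappa/N}$ is the rate of uniform convergence for every stable controllable system.
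\end{abstract}

\section{Introduction}
Classifiers for time series are often trained on one long recording, with one example per time step. Neighboring examples are then strongly dependent. If each example is a window of the last $T$ inputs, two consecutive examples share all but one of their inputs. The standard analysis cuts the recording into nearly independent blocks and counts each block as one sample \cite{yu,kv,mr}. For halfspaces in dimension $n$ it asks for about $n\,\tau_{\rm mix}$ samples, where $\tau_{\rm mix}$ is the mixing time. For windows this is quadratic in $T$. A loss of this kind is unavoidable for worst-case Markov chains \cite{nagaraj}.

For linear systems and the square loss, much more is known. Least squares identifies a system without mixing arguments \cite{lwom}. Oymak and Ozay \cite{oo} proved that regression on overlapping windows needs a number of samples only nearly linear in $T$; see also \cite{lee}. Their idea is to embed the whole data matrix in a random circulant matrix, to which the results of \cite{kmr} apply. Later work treats nonlinear regression \cite{kowshik,zt,ztpm}. In \cite{zt,ztpm} the mixing time leaves the leading term of the risk, but it still multiplies the complexity of the class in the burn-in time.

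For classification and other losses, the available results have a different scope. Some require weak dependence in the sense of Dobrushin \cite{dagan,dob}, or an essentially low-dimensional data distribution \cite{maurer}. Others bound online regret along the trajectory \cite{simul}. Specific nonlinear measurements of a single random convolution have been analyzed under sparsity restrictions \cite{djr}, or with a sample size that is quadratic in the filter length in the worst case \cite{qu}. To our knowledge, the following question has remained open. \emph{How long must a trajectory of a given LTI system be for a classifier trained on it to generalize, and is the product of dimension and mixing time necessary?}

In this paper we answer the question in terms of one number $\kappa$, computed from the eigenvalues of the system. It can be as small as the square root of the blocking bound. Section \ref{sec half} states the learning guarantees. They follow from a uniform law of large numbers for general bounded losses, given in Section \ref{sec law}. Section \ref{sec lower} contains the lower bounds.

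Following \cite{oo}, we keep the trajectory whole and embed it in a circulant model, whose frequencies are independent. A nonlinear loss does not decompose over frequencies, so we reveal them in stages. Strongly dependent parts of the prediction are revealed first, and we show that these parts have short descriptions. The closest earlier argument is that of Cherapanamjeri and Nelson \cite{cn}, who condition on one scale at a time to study Lipschitz functions of randomized Hadamard transforms. Here we must also handle discontinuous losses, relative deviations, and general matrix-valued spectra.

\section{Problem Setup}\label{sec setup}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $X^*$ for the conjugate transpose, and $\rho(X)$ for the spectral radius. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides logarithmic factors.

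The examples are the states of the system
\begin{equation}\label{lti}
x_{t+1}=Ax_t+Bw_t,\qquad x_t\in\R^n,\qquad \rho(A)<1,
\end{equation}
where the $w_t\sim\Nn(0,I)$ are independent. The process is in steady state. We assume that $(A,B)$ is controllable. Otherwise one restricts to the reachable subspace, which only improves our upper bounds. We use coordinates in which $\E[x_tx_t^*]=I$. This changes neither the eigenvalues nor the class of halfspaces, and the learner need not know these coordinates.

A \emph{halfspace} is a function $h:\R^n\to\{\pm1\}$ that equals $1$ exactly on $\{w^*x>b\}$, or exactly on $\{w^*x\ge b\}$. Here $w$ is a unit vector, called the normal, and $b\in[-\infty,\infty]$.

\medskip
\noindent\textbf{Problem setup:} We observe $(x_t,y_t)_{t=1}^N$ with $y_t\in\{\pm1\}$. Given the states, the labels are independent and $\Pro(y_t=1\mid x)=g(x_t)$ for an unknown measurable function $g$. The risk of a classifier is $\err(h)=\Pro(h(x_t)\ne y_t)$. We distinguish three cases.
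\begin{itemize}
\item \emph{Realizable labels:} $y_t=h_\star(x_t)$ for a halfspace $h_\star$.
\item \emph{$(k,L)$-index labels:} $g(x)=\phi(h_1(x),\dots,h_k(x);W^*x)$. Here $h_1,\dots,h_k$ are halfspaces, $W$ is the matrix of their normals, and $\phi:\{\pm1\}^k\times\R^k\to[0,1]$ is $L$-Lipschitz in its last argument, with $L\ge1$. This covers logistic models, noisy functions of $k$ halfspaces, and Lipschitz networks with $k$ units in the first layer.
\item \emph{Agnostic labels:} $g$ is arbitrary.
\end{itemize}

\subsection{Empirical Risk Minimization}
Let $\Hc$ be any set of halfspaces. For instance, $\Hc$ may consist of those that depend only on an observed linear function of the state. We study
\begin{equation}\label{erm}
\hat h\in\arg\min_{h\in\Hc}\errh(h),\qquad \errh(h)=\frac1N\sum_{t=1}^N\mathbf 1\{h(x_t)\ne y_t\}.
\end{equation}
This rule uses every time step and needs no knowledge of $A$ or $B$. For realizable labels and halfspaces of the observed features, it is a linear program. For noisy labels our claims are only statistical.

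\section{Results on Learning Halfspaces}\label{sec half}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with multiplicity. Define
\begin{equation}\label{kappa}
\kappa(A)=\max_{|z|=1}\ \sum_{i=1}^n\frac{1-|\lambda_i|^2}{|z-\lambda_i|^2}.
\end{equation}
By Lemma \ref{lem sys}, this is the peak of the total power spectrum of the whitened state. The $i$th summand has mean $1$ on the circle and maximum $(1+|\lambda_i|)/(1-|\lambda_i|)$. Hence
\begin{equation}\label{kappa range}
\max\Big\{n,\frac1{1-\rho(A)}\Big\}\le\kappa(A)\le\frac{2n}{1-\rho(A)}.
\end{equation}
We begin with the simplest case of our main theorem.

\begin{theorem}\label{thm simple}
Suppose the labels are realizable with $h_\star\in\Hc$, and let $N_0=C\kappa(A)\log^8(2N/\delta)$. With probability at least $1-\delta$, every minimizer in \eqref{erm} satisfies $\err(\hat h)\le N_0/N$.
\end{theorem}

\noindent\textbf{Remark:} The bound does not involve $B$, the eigenvectors or Jordan structure of $A$, or any condition number.

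\medskip
The mixing time is at least of order $1/(1-\rho(A))$. For halfspaces of the state, blocking therefore pays at least the upper end of \eqref{kappa range}. The quantity $\kappa(A)$ is this large only when many slow modes resonate at the same frequency. If the eigenvalues are $\rho e^{2\pi ij/n}$, $j=1,\dots,n$, then
\[
\kappa(A)=n\,\frac{1+\rho^n}{1-\rho^n}\le n+\frac2{1-\rho},
\]
so dimension and memory add. For $\rho=1-1/n$, the required trajectory length falls from $\tilde O(n^2/\eps)$ to $\tilde O(n/\eps)$.

The main theorem allows noisy labels.

\begin{theorem}\label{thm main}
Let $N_0=C\kappa(A)\log^8(2N/\delta)$. Each of the following holds with probability at least $1-\delta$, for every minimizer in \eqref{erm}.
\begin{enumerate}
\item[(a)] For every label sequence, even one chosen after seeing the states, and every $h_\star\in\Hc$,
\[
\Pro_{x\sim\Nn(0,I)}\big(\hat h(x)\ne h_\star(x)\big)\le\Big(\sqrt{2\,\errh(h_\star)}+\sqrt{N_0/N}\Big)^2 .
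\]
\item[(b)] For $(k,L)$-index labels, $\ \err(\hat h)-\inf_{\Hc}\err\le C\sqrt{k^3\kappa(A)\log^8(2NL/\delta)/N}$.
\item[(c)] For agnostic labels, $\ \err(\hat h)-\inf_{\Hc}\err\le (N_0/N)^{1/4}$.
\end{enumerate}
\end{theorem}
Theorem \ref{thm simple} is part (a) with $\errh(h_\star)=0$. Part (c) shows that $\tilde O(\kappa(A))$ samples suffice for agnostic learning to any fixed accuracy. We do not know whether its exponent $1/4$ can be raised to $1/2$. The blocking bound $\tilde O(n\tau_{\rm mix}/\eps^2)$ applies to the same estimator, and it is the better one when $\eps^2\ll\kappa(A)/(n\tau_{\rm mix})$.

\subsection{Classifying Windows of Inputs and Outputs}\label{sec window}
Consider the partially observed model of \cite{oo},
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad o_t=Cx_t+Du_t+v_t,
\]
with inputs $u_t\in\R^p$, outputs $o_t\in\R^m$, and independent white Gaussian sequences $u,w,v$. Suppose the classifier sees the last $T$ inputs and outputs. The vector
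\[
(x_{t+1},o_t,\dots,o_{t-T+1},u_t,\dots,u_{t-T+1})
\]
obeys a recursion of the form \eqref{lti}. Its matrix is block triangular, with the eigenvalues of $A$ and $T(m+p)$ zeros. Each zero contributes $1$ to \eqref{kappa}. We obtain the following.

\begin{corollary}
For halfspaces of the last $T$ inputs and outputs, Theorems \ref{thm simple} and \ref{thm main} hold with $\kappa(A)+T(m+p)$ in place of $\kappa(A)$. The labels may depend on both the window and the hidden state.
\end{corollary}
The class has $T(m+p)$ weights. So the overlap between windows costs only logarithmic factors, and the hidden dynamics cost an additive term.

\section{Halfspaces to General Losses:\\A Uniform Law for Gaussian Trajectories}\label{sec law}
Let $\Wc$ be the set of real matrices with $k$ columns, each of norm at most $1$. A \emph{test} is a sequence $f=(f_1,\dots,f_N)$ of $L$-Lipschitz functions $f_t:\R^k\to[0,1]$, where $L\ge1$. Put
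\[
\hat F(W,f)=\frac1N\sum_{t=1}^Nf_t(W^*x_t),\qquad F(W,f)=\E\hat F(W,f),\qquad \ell=\log(2NL).
\]
The central result holds for any stationary Gaussian process with finite memory.

\begin{theorem}\label{thm law}
Let $(x_t)$ be a centered stationary Gaussian process in $\R^d$ with covariances $\Gamma(s)=\E[x_{t+s}x_t^*]$. Suppose $\Gamma(0)=I$ and $\Gamma(s)=0$ for $|s|>\tau$, where $\tau\ge1$ is an integer. Suppose the spectral density $S(\omega)=\sum_s\Gamma(s)e^{-is\omega}$ satisfies $\tr S(\omega)\le\kappa$ for all $\omega$. Let $\Fc$ be a finite set of tests. With probability at least $1-\delta$,
\begin{equation}\label{law}
\Big|\sqrt{\hat F(W,f)}-\sqrt{F(W,f)}\Big|\le\sqrt{N_1/N}\qquad\text{for all }W\in\Wc,\ f\in\Fc,
\end{equation}
where $N_1=C\big[(k^2\kappa+k^3\tau)\ell^7+\tau\log(|\Fc|/\delta)\big]$.
\end{theorem}

The memory $\tau$ is added to $\kappa$. The Lipschitz constant enters only through its logarithm, which lets us pass to discontinuous losses. The square roots give $|\hat F-F|\le2\sqrt{FN_1/N}+N_1/N$, the form of the relative VC inequality.

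An LTI system has infinite memory, but it forgets its past after $\tilde O(\kappa(A))$ steps. This gives the next result.

\begin{theorem}\label{thm lti}
For the system \eqref{lti}, the bound \eqref{law} holds with probability at least $1-\delta$ and
\[
N_1=C\kappa(A)\,\ell\,\big[k^3\ell^7+\log(|\Fc|/\delta)\big].
\]
\end{theorem}

\begin{corollary}\label{cor half}
Fix $\phi_1,\dots,\phi_N:\{\pm1\}^k\times\R^k\to[0,1]$, each $L$-Lipschitz in its last argument. For halfspaces $h_1,\dots,h_k$ with matrix of normals $W$, let
\[
\hat\Phi=\frac1N\sum_{t=1}^N\phi_t(h_1(x_t),\dots,h_k(x_t);W^*x_t).
\]
For the system \eqref{lti}, with probability at least $1-\delta$, all $h_1,\dots,h_k$ satisfy
\[
\Big|\sqrt{\hat\Phi}-\sqrt{\E\hat\Phi}\Big|\le C\sqrt{k^3\kappa(A)\log^8(2NL/\delta)/N}.
\]
\end{corollary}

\section{Optimality of the Bounds}\label{sec lower}
Corollary \ref{cor half} gives uniform convergence at rate $\tilde O(\sqrt{\kappa(A)/N})$. This rate is correct for each individual system.

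\begin{theorem}\label{thm inst}
For every system \eqref{lti} and every $N\ge C\kappa(A)^4$, with probability at least $c$,
\[
\sup_{h\text{ halfspace}}\Big|\frac1N\sum_{t=1}^Nh(x_t)-\E h(x_1)\Big|\ge\frac{c}{\log N}\sqrt{\frac{\kappa(A)}N}.
\]
\end{theorem}

The next bound applies to all learning rules, including improper ones that know the system.

\begin{theorem}\label{thm minimax}
Let $n\ge C$ and $\eps\le1/8$. Say that a rule \emph{succeeds} if, for every target halfspace, it attains risk at most $\eps$ with probability at least $1/2$ from $N$ realizable examples.
\begin{enumerate}
\item[(a)] For every system \eqref{lti}, success requires $N\ge cn/(\eps\log^{3/2}(1/\eps))$.
\item[(b)] For every even $n$ and every $\kappa\ge n$, there is a system of order $n$ with $\kappa(A)=\kappa$ for which success requires $N\ge c\kappa/(\eps\log^{3/2}(\kappa/\eps))$.
\end{enumerate}
\end{theorem}
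Thus the minimax sample complexity of realizable learning, over systems with given $n$ and $\kappa$, is $\kappa/\eps$ up to logarithms. When $\kappa(A)=O(n)$, as for windows of white inputs, Theorem \ref{thm simple} is optimal up to logarithms for the individual system.

\section{Conclusions}
We showed that generalization of halfspaces on one trajectory of a stable Gaussian LTI system is governed by the peak power $\kappa(A)$. The same quantity controls any bounded Lipschitz loss of a few linear features. The efficient use of overlapping windows, known for least squares, therefore extends to classification.

Several questions remain. The fully agnostic bound has $\eps^{-4}$ where one would hope for $\eps^{-2}$. We do not expect the factor $k^3$ or the powers of the logarithm to be sharp. Our proof uses Gaussianity throughout, and it would be useful to treat other noise distributions. Finally, we do not know whether the finite memory assumption in Theorem \ref{thm law} can be dropped.

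\appendix

\section{Proof of the Uniform Law}\label{app law}
We first outline the argument. For each level $r$ between $2$ and $3\tau$, we reveal part of the process so that the remainder of $W^*x_t$ behaves like $N/r$ independent samples. The revealed part can be described with $\tilde O((\kappa+\tau)/r)$ bits when $k$ is fixed. In a union bound the two factors of $r$ cancel. We then sum over logarithmically many levels.

We use two published results.

\begin{theorem}[{\cite[Theorem 1]{cdp}; see \cite{kls} for scalar stationary processes}]\label{thm cdp}
Let $e_1,\dots,e_N$ be centered, jointly Gaussian vectors, each with covariance $\Sigma$. Suppose their joint covariance is at most $r\,I_N\otimes\Sigma$ in the semidefinite order. Then all nonnegative measurable $\psi_t$ satisfy $\E\prod_t\psi_t(e_t)\le\prod_t(\E\psi_t(e_t)^r)^{1/r}$.
\end{theorem}

\begin{theorem}[Dual Sudakov inequality \cite{pt}]\label{thm sud}
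Let $\|\cdot\|_\circ$ be a norm on $\R^d$ and let $\xi\sim\Nn(0,I_d)$. The Euclidean unit ball can be covered by $\exp(C(\E\|\xi\|_\circ)^2/a^2)$ balls of $\|\cdot\|_\circ$-radius $a$.
\end{theorem}

\subsection{Circulant Embedding}\label{sec embed}
The claim \eqref{law} is trivial if $N\le N_1$. Averaging $\tr S$ over $\omega$ shows $d\le\kappa$. We may therefore assume that $k,d,\kappa,\tau$ and $\log(1/\delta)$ are all at most $N$. Set
\[
\eta=(2NL)^{-C_1},\qquad q=\lceil7\log(1/\eta)\rceil,\qquad M=4\tau Nq^2 .
\]
We choose the absolute constant $C_1$ so large that $\eta^{-1/4}\ge(10NLM)^3$. Then $q$, $\log M$ and $\log(1/\eta)$ are all at most $C\ell$. By Gaussian concentration, any $M$ centered Gaussian vectors with second moments at most $N$ satisfy
\begin{equation}\label{norms}
\text{all their norms are at most }\eta^{-1/4},\text{ with probability at least }1-\delta/4 .
\end{equation}

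Replace $x_t$ by $\sqrt{1-\eta^2}\,x_t+\eta\xi_t$, where $\xi_t\sim\Nn(0,I_d)$ is independent white noise. This preserves the hypotheses and the value of $F$. By \eqref{norms}, except with probability $\delta/4$, it changes every $N\hat F(W,f)$ by at most $1$. So we may assume $S(\omega)\succeq\eta^2I$.

Let $\mathcal G=\{\pi(l-\frac12)/M:1\le l\le M\}$. For integers $0<|s|<2M$,
\begin{equation}\label{orth}
\sum_{\omega\in\mathcal G}\cos(s\omega)=0 .
\end{equation}
Take independent circular complex Gaussian vectors $g_\omega$, $\omega\in\mathcal G$, with $\E[g_\omega g_\omega^*]=S(\omega)$. The process
\begin{equation}\label{embed}
x_t=\sqrt{2/M}\ \re\sum_{\omega\in\mathcal G}e^{i\omega t}g_\omega
\end{equation}
has lag-$s$ covariance $\frac1M\sum_\omega\re(e^{i\omega s}S(\omega))$. By \eqref{orth} this equals $\Gamma(s)$ for $|s|<N$. Hence we may take \eqref{embed} as the definition of $x_1,\dots,x_N$. This is our version of the circulant embedding of \cite{oo}; the half-integer grid avoids the two real frequencies. Let $\mathcal E$ be the event $\max_\omega\|g_\omega\|\le\eta^{-1/4}$. It has probability at least $1-\delta/4$.

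Split $[0,\pi]$ into $\tau$ intervals of equal length, called \emph{bands}. Each contains $M/\tau$ grid points. All sums over frequencies below run over grid points.

\begin{lemma}\label{lem band}
Let $P$ be a trigonometric polynomial of degree at most $\tau$ with $|P|\le K$, and let $J$ be a band.
\begin{enumerate}
\item[(a)] We have $|P^{(j)}|\le\tau^jK$. On $J$, the polynomial $P$ is within $K\eta^7$ of its Taylor polynomial of degree $q-1$ at the midpoint.
\item[(b)] If $P\ge0$, $K\le\eta^{-3}$, and $P\ge a\ge1$ somewhere in $J$, then $\frac1M\sum_{\omega\in J}P(\omega)\ge a/(32\tau q^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The derivative bound is Bernstein's inequality. The Taylor remainder is at most $K(\pi/2)^q/q!\le Ke^{-q}$, which proves (a).

For (b), let $\tilde P$ be the Taylor polynomial. Then $|P-\tilde P|\le1/8$ on $J$, so $\mu=\max_J|\tilde P|\ge7a/8$. Markov's polynomial inequality gives $|\tilde P'|\le2q^2\mu/|J|$ on $J$. Thus $|\tilde P|\ge\mu/2$ on a subinterval of length $|J|/(4q^2)$. On this subinterval $P\ge a/4$, and it contains at least $M/(8\tau q^2)$ grid points.
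\end{proof}

\subsection{Concentration Given a Partial Observation}
Let $\zeta_t\sim\Nn(0,I_k)$ be further independent white noise, and put $z_t=W^*x_t+\eta\zeta_t$.

\begin{definition}
An \emph{observation} is a pair $O=(\Omega,\Vc)$, where $\Omega$ is a union of bands and $\Vc$ is a subspace of $\R^d$. Conditioning on $O$ means conditioning on $\{v^*g_\omega:v\in\Vc,\ \omega\in\Omega\}$. We order observations by inclusion in both entries, and we write $O\vee O'=(\Omega\cup\Omega',\Vc+\Vc')$. Define
\[
G_O(W,f)=\sum_{t=1}^N\E[f_t(z_t)\mid O].
\]
\end{definition}
For the empty observation, $G_O$ is within $NL\eta\sqrt k\le1$ of $NF$. For the full observation $([0,\pi],\R^d)$, it is within $1$ of $N\hat F$.

Let the columns of $Q$ be an orthonormal basis of $\Vc$. Put $X_W(\omega)=W^*S(\omega)Q$ and $Y(\omega)=(Q^*S(\omega)Q)^{-1}$, so that $\|Y(\omega)\|\le\eta^{-2}$. Gaussian conditioning at each frequency gives $z_t=\mu_t+e_t$, where
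\begin{equation}\label{mean}
\mu_t=\sqrt{2/M}\ \re\sum_{\omega\in\Omega}e^{i\omega t}X_W(\omega)Y(\omega)Q^*g_\omega
\end{equation}
and the residual process $(e_t)$ is independent of the observation. The residual is $\eta\zeta_t$ plus an independent process of the form \eqref{embed} with spectral density
\[
S_{\rm res}(\omega)=W^*S(\omega)W-\mathbf 1\{\omega\in\Omega\}\,X_W(\omega)Y(\omega)X_W(\omega)^* .
\]
Every $e_t$ has covariance
\begin{equation}\label{cov}
\Sigma_O(W)=\eta^2I+\frac1M\sum_{\omega}\re S_{\rm res}(\omega)=\eta^2I+W^*W-\frac1M\sum_{\omega\in\Omega}\re\big(X_WYX_W^*\big)(\omega).
\end{equation}

We call $O$ \emph{$r$-flat for $W$} if the joint covariance of $e_1,\dots,e_N$ is at most $r\,I_N\otimes\Sigma_O(W)$. There is a spectral criterion:
\begin{equation}\label{crit}
S_{\rm res}(\omega)\preceq(r-1)\Sigma_O(W)\ \text{ for all }\omega\in\mathcal G\quad\Longrightarrow\quad O\text{ is $r$-flat for }W.
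\end{equation}
To see this, take $a_1,\dots,a_N\in\R^k$ and let $\hat a(\omega)=\sum_ta_te^{-i\omega t}$. By \eqref{orth},
\[
\operatorname{Var}\Big(\sum_ta_t^*e_t\Big)=\frac1M\sum_\omega\hat a(\omega)^*S_{\rm res}(\omega)\hat a(\omega)+\eta^2\sum_t\|a_t\|^2\le r\sum_ta_t^*\Sigma_O(W)a_t .
\]
Since $\|\Gamma(s)\|\le1$, we have $S\preceq(2\tau+1)I$. The same variance formula then shows that the empty observation is $3\tau$-flat for every $W$.

\begin{lemma}\label{lem conc}
Fix $W$, $f$ and $O\subseteq O'$, where $O$ is $r$-flat for $W$. For every $u>0$,
\[
\Pro\Big(\big|\sqrt{G_{O'}(W,f)}-\sqrt{G_O(W,f)}\big|>\sqrt{ru}\Big)\le2e^{-u}.
\]
\end{lemma}
\begin{proof}
Write $G=G_O$ and $G'=G_{O'}$. Let $\lambda\in\R$. Apply Jensen's inequality, then Theorem \ref{thm cdp} with $\psi_t=\exp(\lambda f_t(\mu_t+\cdot)/r)$, and then the bound $e^{\lambda s}\le1+(e^\lambda-1)s$ for $s\in[0,1]$. This gives
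\[
\E[e^{\lambda G'/r}\mid O]\le\E\Big[\prod_te^{\lambda f_t(z_t)/r}\,\Big|\,O\Big]\le\prod_t\E[e^{\lambda f_t(z_t)}\mid O]^{1/r}\le e^{(e^\lambda-1)G/r}.
\]
If $G=0$, then $G'=0$ almost surely. Otherwise let $a>0$ and take $\lambda=\log(a/G)$. The conditional probability that $G'\ge a$ when $a>G$, or that $G'\le a$ when $a<G$, is at most $\exp(-[a\log(a/G)-a+G]/r)$. Finally, $\log\sqrt{a/G}\ge1-\sqrt{G/a}$ implies $a\log(a/G)-a+G\ge(\sqrt a-\sqrt G)^2$.
\end{proof}

\subsection{Flat Observations with Short Descriptions}
\begin{lemma}\label{lem flat}
For $2\le r\le3\tau$ there is a deterministic family $\Oc_r$ of observations with the following properties.
\begin{enumerate}
\item[(a)] Each $(\Omega,\Vc)\in\Oc_r$ has at most $Ck\tau\ell^3/r$ bands, and $\dim\Vc\le k$.
\item[(b)] $\log|\Oc_r|\le C(k^2\kappa+k\tau)\ell^4/r$.
\item[(c)] For every $W\in\Wc$, some member of $\Oc_r$ is $r$-flat for $W$.
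\end{enumerate}
\end{lemma}
\begin{proof}
We construct an observation for each $W$ and count the possible outcomes.

\emph{Choosing the bands.} We use a determinant potential, as in outlier removal \cite{dv}. For a union of bands $\Omega$, put
\[
K_\Omega=\frac1M\sum_{\omega\in\Omega}\re S(\omega),\qquad \Sigma=\eta^2I+W^*(I-K_\Omega)W,\qquad P(\omega)=\tr\big(\Sigma^{-1}W^*S(\omega)W\big).
\]
Then $0\preceq K_\Omega\preceq I$. The function $P$ is a trigonometric polynomial of degree at most $\tau$, with $0\le P\le k\kappa\eta^{-2}\le\eta^{-3}$.

Start from $\Omega=\emptyset$. While some grid point outside $\Omega$ has $P(\omega)>r/2$, add its band $J$ to $\Omega$ and update $\Sigma$ and $P$. By Lemma \ref{lem band}(b), the values before the update satisfy
\[
\tr(\Sigma^{-1}W^*K_JW)=\frac1M\sum_{\omega\in J}P(\omega)\ge\frac r{64\tau q^2}.
\]
The update subtracts $W^*K_JW$ from $\Sigma$. Since $\det(I-Z)\le e^{-\tr Z}$ for $0\preceq Z\preceq I$, it decreases $\log\det\Sigma$ by at least $r/(64\tau q^2)$. Throughout, $\eta^{2k}\le\det\Sigma\le2^k$. So the procedure stops with at most $\nu_r=Ck\tau\ell^3/r$ bands. At that point
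\begin{equation}\label{outside}
W^*S(\omega)W\preceq(r/2)\Sigma\qquad\text{for all grid points }\omega\notin\Omega .
\end{equation}
There are at most $(\tau+1)^{\nu_r}\le\exp(Ck\tau\ell^4/r)$ possible sets $\Omega$.

\emph{Choosing the subspace.} Define the norm $\|v\|_\circ=\max_{\omega\in\mathcal G}(v^*S(\omega)v)^{1/2}$ on $\R^d$. Then $\|v\|_\circ\le\sqrt\kappa\|v\|$. For $\xi\sim\Nn(0,I_d)$, each $(\xi^*S(\omega)\xi)^{1/2}$ has mean at most $\sqrt\kappa$ and is a $\sqrt\kappa$-Lipschitz function of $\xi$. Hence $\E\|\xi\|_\circ\le C\sqrt{\kappa\ell}$.

Let $V=W\Sigma^{-1/2}$. Each column $v$ of $V$ satisfies $v^*(I-K_\Omega)v\le1$ and $\|v\|\le\sqrt k/\eta$. Let $E_\Omega$ be the span of the eigenvectors of $K_\Omega$ with eigenvalue above $1/2$. Then
\[
\dim E_\Omega\le2\tr K_\Omega\le2\kappa\nu_r/\tau\le Ck\kappa\ell^3/r .
\]
Write $v=v_1+v_2$ with $v_1\in E_\Omega$ and $v_2\perp E_\Omega$. Then $\|v_2\|\le\sqrt2$.

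We approximate each part to accuracy $\sqrt{r/(8k)}$ in $\|\cdot\|_\circ$. For $v_1$ we use a Euclidean net of the ball of radius $\sqrt k/\eta$ in $E_\Omega$. Its log-cardinality is at most $C\ell\dim E_\Omega$. For $v_2$, Theorem \ref{thm sud} gives a net of log-cardinality at most $Ck\kappa\ell/r$. These nets depend on $W$ only through $\Omega$. Treating all $k$ columns in this way, we get a real matrix $U$ with
\begin{equation}\label{inside}
\tr\big((V-U)^*S(\omega)(V-U)\big)\le r/2\qquad\text{for all }\omega\in\mathcal G .
\end{equation}
Given $\Omega$, there are at most $\exp(Ck^2\kappa\ell^4/r)$ possible matrices $U$. Let $\Vc$ be the column space of $U$, and let $\Oc_r$ consist of all pairs $O=(\Omega,\Vc)$ that arise. This proves (a) and (b).

\emph{Flatness.} For $\omega\in\Omega$, the vector $U^*g_\omega$ is observed. So the conditional covariance of $V^*g_\omega$ is at most the covariance of $(V-U)^*g_\omega$. By \eqref{inside}, $\Sigma^{-1/2}S_{\rm res}(\omega)\Sigma^{-1/2}\preceq(r/2)I$. For $\omega\notin\Omega$, the same bound is \eqref{outside}. Dropping the terms with $\omega\in\Omega$ from the first sum in \eqref{cov} shows $\Sigma\preceq\Sigma_O(W)$. Since $r/2\le r-1$, the criterion \eqref{crit} gives (c).
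\end{proof}

The next lemma shows that $G_O$ depends on $W$ through few parameters when $O$ is small.

\begin{lemma}\label{lem cells}
Let $O=(\Omega,\Vc)$ have $\nu$ bands, and let $s=\dim\Vc$. There is a deterministic partition of $\Wc$ into at most
\[
\exp\big(C\min\{ks\nu\ell^2+k^2\ell,\ kd\ell\}\big)
\]
cells with the following property. On the event $\mathcal E$, we have $|G_O(W,f)-G_O(W',f)|\le1$ for all tests $f$ and all $W,W'$ in the same cell.
\end{lemma}
\begin{proof}
We construct cells within which each entry of $W^*W$, and each entry of $X_W(\omega)$ for $\omega\in\Omega$, varies by at most $\eta^5$. Cells of diameter $\eta^6$ in Frobenius norm have this property. This gives the second count.

For the first count, note that each entry $P$ of $X_W$ is a trigonometric polynomial of degree at most $\tau$ with $|P|\le\kappa$. At the midpoint of each band of $\Omega$, record the numbers $\tau^{-j}P^{(j)}$, $0\le j<q$, to accuracy $\eta^6$. Record the entries of $W^*W$ to the same accuracy. These are $ks\nu q+k^2$ numbers of modulus at most $\kappa$, so the number of records is as claimed. By Lemma \ref{lem band}(a), two matrices with the same record have entries of $X_W$ within $e^{\pi/2}\eta^6+2\kappa\eta^7\le\eta^5$ of each other on $\Omega$.

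Now let $W,W'$ lie in one cell. On $\mathcal E$, the formulas \eqref{mean} and \eqref{cov} give
\[
\|\mu_t-\mu_t'\|\le\sqrt{2Mks}\ \eta^{5-2-1/4}\le\eta,\qquad
\|\Sigma_O(W)-\Sigma_O(W')\|\le k\eta^5+2k\sqrt s\,\kappa\,\eta^{3}\le\eta^2 .
\]
Hence the square roots of the two covariances differ by at most $\eta$ in norm. Finally,
\[
G_O(W,f)=\sum_t\E_\xi f_t\big(\mu_t+\Sigma_O(W)^{1/2}\xi\big),\qquad\xi\sim\Nn(0,I_k),
\]
so the two values differ by at most $NL\eta(1+\sqrt k)\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm law}}
Let $r_j=3\tau2^{-j}$ for $0\le j\le j_1$, where $j_1\le C\ell$ is determined by $2\le r_{j_1}<4$. For each $W$, let $O_0$ be the empty observation. For $1\le j\le j_1$, let $O_j\in\Oc_{r_j}$ be $r_j$-flat for $W$. Let $O_{j_1+1}$ be the full observation. We connect these by nested pairs $(O,O')$:
\begin{itemize}
\item At level $j<j_1$ we use $(O_j,O_j\vee O_{j+1})$ and $(O_{j+1},O_j\vee O_{j+1})$.
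\item At level $j_1$ we use $(O_{j_1},O_{j_1+1})$.
\end{itemize}
In every pair at level $j$, the smaller observation is $r_j$-flat for $W$.

Fix $j$, and consider each pair $(O,O')$ that occurs at level $j$ for some $W$. Take the common refinement of the partitions of Lemma \ref{lem cells} for $O$ and $O'$. From each cell choose one matrix for which $O$ is $r_j$-flat, if there is one. Put $H=(k^2\kappa+k^3\tau)\ell^5$. We claim that the number of triples (pair and chosen matrix) at level $j$ is at most $\exp(CH/r_j)$.

The number of pairs obeys this bound by Lemma \ref{lem flat}(b). For $j<j_1$, both observations have $s\le2k$ and $\nu\le Ck\tau\ell^3/r_j$. The first count in Lemma \ref{lem cells} then gives at most $\exp(Ck^3\tau\ell^5/r_j)$ cells, because $r_j\le3\tau$. For $j=j_1$ we use the second count, together with $d\le\kappa$ and $r_{j_1}<4$. This proves the claim.

Apply Lemma \ref{lem conc} to every triple and every $f\in\Fc$, with
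\[
u=CH/r_j+\log\big(4(j_1+1)|\Fc|/\delta\big).
\]
The total failure probability over all levels is at most $\delta/2$. Suppose no failure occurs and $\mathcal E$ holds. Use Lemma \ref{lem cells} and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ to pass from the chosen matrices to all of $\Wc$. For every $W$, $f$ and $j$, we get
\[
\big|\sqrt{G_{O_{j+1}}(W,f)}-\sqrt{G_{O_j}(W,f)}\big|\le2\sqrt{r_ju}+4\le C\sqrt H+C\sqrt{r_j\log(|\Fc|/\delta)} .
\]
Now sum over $j$. The first terms contribute at most $C\ell\sqrt H$, and the second terms form a geometric series. Therefore
\[
\big|\sqrt{N\hat F}-\sqrt{NF}\big|\le C\ell\sqrt H+C\sqrt{\tau\log(|\Fc|/\delta)}\le\sqrt{N_1}.
\]
The two events excluded in Section \ref{sec embed} have total probability at most $\delta/2$. \qed

\section{From Finite Memory to LTI Systems}
In the remaining appendices, $\kappa=\kappa(A)$.

\begin{lemma}\label{lem sys}
The spectral density of \eqref{lti} satisfies $\max_\omega\tr S(\omega)=\kappa$. Moreover, $\|A^t\|\le4\kappa e^{-t/(5\kappa)}$ for all $t\ge0$.
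\end{lemma}
\begin{proof}
In our coordinates $AA^*+BB^*=I$, so $\|A\|\le1$. Also $\Gamma(s)=A^s$ for $s\ge0$. With $R(z)=(I-zA)^{-1}$ and $z=e^{-i\omega}$, we get $S(\omega)=R(z)+R(z)^*-I$. Thus
\[
\tr S(\omega)=\sum_i\re\frac{1+z\lambda_i}{1-z\lambda_i}=\sum_i\frac{1-|\lambda_i|^2}{|e^{i\omega}-\lambda_i|^2}.
\]
For the decay we use a triangular form, as in \cite{ds}. In a Schur basis, $R(z)$ is upper triangular. Its strictly upper part equals that of $S(\omega)\succeq0$, so it has Frobenius norm at most $\tr S(\omega)\le\kappa$. Its diagonal entries have modulus at most $1/(1-\rho(A))\le\kappa$. Hence $\|R(z)\|\le2\kappa$ for $|z|=1$. A Neumann series gives $\|R(z)\|\le4\kappa$ for $1\le|z|\le1+1/(4\kappa)$. Cauchy's estimate now yields $\|A^t\|\le4\kappa(1+1/(4\kappa))^{-t}\le4\kappa e^{-t/(5\kappa)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm lti}}
We may assume $N>N_1$. Take $\eta$ as in Section \ref{sec embed}, and let $\tau=\lceil5\kappa\log(4\kappa/\eta)\rceil\le C\kappa\ell$. The matrix $D=A^{\tau+1}$ has norm at most $\eta$. Define
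\[
x_t'=(I-DD^*)^{-1/2}(x_t-Dx_{t-\tau-1}).
\]
This is a linear function of $w_{t-1},\dots,w_{t-1-\tau}$ and has covariance $I$. So $(x_t')$ has memory $\tau$. The trace of its spectral density is at most $\kappa(1+\eta)^2/(1-\eta^2)\le2\kappa$. Also
\[
\|x_t-x_t'\|\le\eta\big(\|x_t'\|+\|x_{t-\tau-1}\|\big).
\]
By \eqref{norms}, except with probability $\delta/4$, replacing $x$ by $x'$ changes every $N\hat F$ by at most $1$. It does not change $F$. Apply Theorem \ref{thm law} to $x'$ with failure probability $\delta/2$. \qed

\subsection{Proof of Corollary \ref{cor half}}
We may assume $N\ge\max\{k,2\}$. Put $\gamma=N^{-2}$. Cover $[-\infty,\infty]$ by two half-lines and by closed intervals of length $\gamma$ that tile $[-N,N]$. Fix one such interval $J_i$ for each of the $k$ thresholds, and let
\[
Z=\{z\in\R^k:z_i\in J_i\text{ for some }i\},\qquad\chi(z)=\min\{1,\operatorname{dist}(z,Z)/\gamma\}.
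\]
If $z=W^*x\notin Z$, then $(h_1(x),\dots,h_k(x))$ equals a sign pattern $s(z)$ that is the same for all thresholds in these intervals. Define $f_t^-(z)=\chi(z)\phi_t(s(z);z)$, with value $0$ on $Z$, and $f_t^+=f_t^-+1-\chi$. These functions take values in $[0,1]$, and they bound the $t$th summand of $\hat\Phi$ from below and above.

A segment joining points with different sign patterns meets $Z$. It follows that $f_t^\pm$ are $(L+2/\gamma)$-Lipschitz. Each coordinate of $W^*x_t$ is standard normal, so
\[
\E(f_t^+-f_t^-)(W^*x_t)\le Ck\gamma\le C/N.
\]
There are at most $2(2N^3+2)^k$ tests $f^\pm$. Apply Theorem \ref{thm lti} to them. Then
\[
\sqrt{\hat\Phi}\le\sqrt{\hat F(W,f^+)}\le\sqrt{\E\hat\Phi}+\sqrt{C/N}+\sqrt{N_1/N}.
\]
The lower bound follows in the same way from $f^-$. \qed

\section{Proof of the Results on Learning Halfspaces}
\subsection{Proof of Theorem \ref{thm main}(a) and (b)}
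For (a), apply Corollary \ref{cor half} with $k=2$ and $\phi_t=\mathbf 1\{s_1\ne s_2\}$. The empirical disagreement of $\hat h$ and $h_\star$ is at most $\errh(\hat h)+\errh(h_\star)\le2\,\errh(h_\star)$. This gives the claim.

For (b), note that
\[
\E[\errh(h)\mid x]=\frac1N\sum_t\big[g(x_t)\mathbf 1\{h(x_t)=-1\}+(1-g(x_t))\mathbf 1\{h(x_t)=1\}\big].
\]
Corollary \ref{cor half} with $k+1$ halfspaces shows that this is uniformly within the stated bound of $\err(h)$. Given the states, halfspaces induce at most $(N+1)^{n+1}$ labelings, by Sauer's lemma. Hoeffding's inequality then gives, with probability at least $1-\delta/2$,
\[
\sup_h\big|\errh(h)-\E[\errh(h)\mid x]\big|\le C\sqrt{n\log(2N/\delta)/N}.
\]
Finally, $n\le\kappa$, and the excess risk is at most $2\sup_h|\errh(h)-\err(h)|$. \qed

\subsection{Proof of Theorem \ref{thm main}(c)}
The function $g$ may depend on all directions of the state, so Corollary \ref{cor half} does not apply directly. We symmetrize over blocks and then remove the labels by the Cauchy--Schwarz inequality. What remains involves only products of two halfspaces.

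Assume $N>N_0$, and let $\tau=\lceil C\kappa\log(2N/\delta)\rceil\le N$. The mutual information between $x_t$ and $x_{t+\tau}$ is
\[
-\tfrac12\log\det\big(I-A^\tau(A^\tau)^*\big)\le n\|A^\tau\|^2.
\]
By Pinsker's inequality and Lemma \ref{lem sys}, the law of $(x_t,x_{t+\tau})$ is within $\delta/(4N^2)$ of the product law in total variation.

Split $\{1,\dots,N\}$ into consecutive blocks of length $\tau$, the last possibly shorter. Let $B_1,\dots,B_m$ be the blocks of one parity. By the Markov property and induction on the blocks, the law of their data is within $\delta/(4N)$ of the product of the block marginals. This is the blocking step of \cite{yu}. With suprema over all halfspaces and $\sigma$ uniform on $\{\pm1\}^m$, put
\[
\Delta=\sup_h\Big|\frac1N\sum_j\sum_{t\in B_j}\big(y_th(x_t)-\E y_th(x_t)\big)\Big|,\qquad
\mathcal R=\E_\sigma\sup_h\frac1N\sum_j\sigma_j\sum_{t\in B_j}y_th(x_t).
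\]
The class is closed under negation, and $0\le\mathcal R\le1$. Apply symmetrization and McDiarmid's inequality under the product law, and then return to the true law. With probability at least $1-\delta/2$,
\begin{equation}\label{symm}
\Delta\le2\E\mathcal R+\frac2N+C\sqrt{\frac{\tau\log(4/\delta)}N}.
\end{equation}

It remains to bound $\E\mathcal R$. Fix the data. For each $\sigma$ choose a maximizer $h_\sigma$ in the definition of $\mathcal R$, and define $a_j(x)=\E_\sigma[\sigma_jh_\sigma(x)]$. Then
\[
\mathcal R^2=\Big(\frac1N\sum_j\sum_{t\in B_j}y_ta_j(x_t)\Big)^2\le\frac1N\sum_j\sum_{t\in B_j}a_j(x_t)^2 .
\]
The $\sigma_j$ are orthonormal, so Bessel's inequality gives $\sum_ja_j(x)^2\le1$ for every $x$. Write $\langle\cdot\rangle$ for integration over a fresh $x\sim\Nn(0,I)$. It follows that $\frac1N\sum_j|B_j|\langle a_j^2\rangle\le\tau/N$. With an independent copy $\sigma'$ of $\sigma$, we have $a_j^2=\E_{\sigma,\sigma'}[\sigma_j\sigma_j'h_\sigma h_{\sigma'}]$. Hence
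\[
\mathcal R^2\le\frac\tau N+\E_{\sigma,\sigma'}Z_{\sigma,\sigma'},\qquad
Z_{\sigma,\sigma'}=\sup_{h,h'}\Big|\frac1N\sum_j\sigma_j\sigma_j'\sum_{t\in B_j}\big(h(x_t)h'(x_t)-\langle hh'\rangle\big)\Big| .
\]
Now fix $\sigma,\sigma'$ and average over the data. Apply Corollary \ref{cor half} with $k=2$ and failure probability $1/N$. Take $\phi_t=(1+\sigma_j\sigma_j's_1s_2)/2$ for $t\in B_j$, and $\phi_t=0$ for all other $t$. Since $Z_{\sigma,\sigma'}\le2$, this gives
\[
\E Z_{\sigma,\sigma'}\le C\sqrt{\kappa\log^8(2N)/N}.
\]
No union bound over the signs is needed, because they are independent of the data. Therefore $\E\mathcal R\le C(\kappa\log^8(2N/\delta)/N)^{1/4}$. Insert this in \eqref{symm}, add the two parities, and use $\mathbf 1\{h(x)\ne y\}=(1-yh(x))/2$. \qed

\section{Proof of the Lower Bounds}
\subsection{Proof of Theorem \ref{thm inst}}
We first show that the sample covariance $\hat\Sigma=\frac1N\sum_tx_tx_t^*$ has error at least of order $\sqrt{\kappa/N}$. Wick's formula gives
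\[
\E(\hat\Sigma-I)^2=\frac1{N^2}\sum_{t,s}\big[\Gamma(t-s)\tr\Gamma(t-s)+\Gamma(t-s)^2\big].
\]
Let $z_0$ attain the maximum in \eqref{kappa}, and let $\lambda$ be an eigenvalue closest to $z_0$. Take a complex unit vector $v$ with $v^*A=\lambda v^*$. The spectrum of $A$ is closed under conjugation, so
\[
\E\|(\hat\Sigma-I)v\|^2=\frac1N\Big[\sum_iK(\lambda\bar\lambda_i)+K(\lambda^2)\Big],\qquad K(\zeta)=1+2\re\sum_{s=1}^{N-1}\Big(1-\frac sN\Big)\zeta^s .
\]
Summing the series, we find
\[
K(\zeta)=\frac{1-|\zeta|^2}{|1-\zeta|^2}-\frac2N\re\frac{\zeta(1-\zeta^N)}{(1-\zeta)^2}\ge\frac{1-|\zeta|^2-4/N}{|1-\zeta|^2}.
\]
For $\zeta=\lambda\bar\lambda_i$, we have $1-|\zeta|^2\ge1-|\lambda_i|^2\ge1/\kappa\ge8/N$. We also have $|1-\zeta|\le|z_0-\lambda_i|+|z_0-\lambda|\le2|z_0-\lambda_i|$. Thus $\sum_iK(\lambda\bar\lambda_i)\ge\kappa/8$ and $K(\lambda^2)\ge0$.

The vector $(\hat\Sigma-I)v$ is a quadratic polynomial in Gaussian variables. By hypercontractivity, its fourth moment is at most $81$ times the square of its second moment. The Paley--Zygmund inequality gives
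\begin{equation}\label{cov low}
\Pro\Big(\|\hat\Sigma-I\|\ge\tfrac14\sqrt{\kappa/N}\Big)\ge1/324 .
\end{equation}

Let $D$ be the supremum in the theorem. For a unit vector $w$, let $\hat p_w(b)$ be the fraction of times with $w^*x_t>b$, and let $p(b)$ be its mean. By Corollary \ref{cor half} and Gaussian concentration, the following hold with probability at least $1-1/1000$:
\[
|\hat p_w(b)-p(b)|\le p(b)+C\kappa\log^8(N)/N\ \text{ for all }w,b,\qquad\max_t\|x_t\|^2\le C\kappa\log N .
\]
Now write
\[
w^*(\hat\Sigma-I)w=\int_0^\infty2b\,\big[\hat p_w(b)+\hat p_{-w}(b)-2p(b)\big]\,db .
\]
For $b\le2\sqrt{\log N}$, the bracket is at most $D$ in absolute value. For larger $b$, use the bounds above and $p(b)\le e^{-b^2/2}$. Note that $\hat p_{\pm w}(b)=0$ when $b>\max_t\|x_t\|$. We obtain
\[
\|\hat\Sigma-I\|\le4D\log N+C\kappa^2\log^9(N)/N .
\]
When $N\ge C\kappa^4$, the last term is at most $\frac18\sqrt{\kappa/N}$. Combining this with \eqref{cov low} proves the theorem. \qed

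\subsection{Proof of Theorem \ref{thm minimax}}
As in \cite{long}, we compare the number of possible targets with the information in the labels. Let $\Vc\subseteq\R^n$ be a subspace of dimension $d\ge C$, and let $\theta\in(0,\pi]$. Suppose that $w^*x_t$ and $w^*x_{t+1}$ have correlation at least $\cos\theta$ for every unit vector $w\in\Vc$. We claim that success requires
\begin{equation}\label{gen low}
N\ge\frac{cd}{\theta\eps\log^{3/2}(e/(\theta\eps))}.
\end{equation}

Choose $b\ge0$ with $\Pro(\Nn(0,1)>b)=4\eps$. Standard tail bounds give $8\eps\le e^{-b^2/2}\le C\eps\sqrt{\log(1/\eps)}$. Let $Z,Z'$ be jointly Gaussian standard variables with correlation $\cos\alpha$, where $\alpha\in[0,\pi]$. Realize them as projections of a standard Gaussian vector in the plane. On a circle of radius larger than $b$, the events $\{Z>b\}$ and $\{Z'>b\}$ are arcs of the same angle $\beta\le\pi$, rotated from each other by $\alpha$. Their symmetric difference has angle $2\min\{\alpha,\beta\}$. Therefore the probability that exactly one of the two events occurs is
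\begin{itemize}
\item at most $(\alpha/\pi)e^{-b^2/2}$ for every $\alpha$;
\item at least $\frac23\cdot4\eps>2\eps$ if $\alpha\ge\pi/3$.
\end{itemize}

Take $e^{cd}$ unit vectors in $\Vc$ with pairwise inner products at most $1/2$. Let the target have threshold $b$ and a normal $w$ drawn uniformly from this set. By the second bound, any classifier with risk at most $\eps$ determines $w$. The states are independent of $w$, so Fano's inequality shows that success forces the entropy bound
\[
H(y_1,\dots,y_N)\ge cd/2-\log2.
\]
By the first bound, $\Pro(y_{t+1}\ne y_t)\le\bar p=(\theta/\pi)e^{-b^2/2}$. The labels are determined by $y_1$ and the times at which they change. Hence
\[
H(y_1,\dots,y_N)\le\log2+N\bar p\log(e/\bar p).
\]
Since $\theta\eps\le\bar p\le C\theta\eps\sqrt{\log(1/\eps)}$, this proves \eqref{gen low}.

Part (a) is the case $\Vc=\R^n$, $\theta=\pi$. For (b), let $d=n/2$, and choose $\lambda\in[0,1)$ with $n(1+\lambda)/(1-\lambda)=\kappa$. Consider
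\[
s_{t+1}=2\lambda s_t-\lambda^2s_{t-1}+w_t,\qquad s_t\in\R^d,
\]
with state $(s_t,s_{t-1})$. This system is controllable and all its eigenvalues equal $\lambda$, so $\kappa(A)=\kappa$. Let $\Vc$ correspond to the linear functions of $s_t$. Each has lag-one correlation
\[
\frac{2\lambda}{1+\lambda^2}=\cos\Big(2\arctan\frac{1-\lambda}{1+\lambda}\Big)\ge\cos\frac{2n}\kappa .
\]
Applying \eqref{gen low} with $\theta=2n/\kappa$ completes the proof. \qed

\end{document}
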